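\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\bp}{\noindent{\bf Proof.} }
\newcommand{\ep}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\Large\bf Approximability of sortedness constraints\\ and of repetition-free common subsequences}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\rule{\textwidth}{0.5mm}

\noindent{\bf Abstract}

Finding a support of the {\sf sort}$(U,V)$ constraint is NP-hard when the domains are arbitrary finite sets (Rusu, 2015). We study how much of a support can be found. Let $k$ be the largest number of pairs of variables that can be matched in sorted order, the domains being listed explicitly. For every fixed $\eps>0$, we give a deterministic polynomial algorithm with approximation ratio $O(\log^{1+\eps}k)$. Conversely, no constant ratio is achievable unless P$=$NP, and the ratio $\log^{1-\eps}L$ is not achievable on inputs of size $L$ unless NP has quasi-polynomial algorithms. This holds even when a support exists and the domains in $U$ are disjoint. We prove the same bounds for the Repetition-Free Longest Common Subsequence problem, for which the best earlier bounds known to us are APX-hardness and, in polynomial time, the ratio $L^{\eps}$. The algorithm extends to any monotone submodular function on the chains of a point set of fixed dimension.

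\noindent\rule{\textwidth}{0.5mm}

\section{Introduction}

The constraint {\sf sort}$(U,V)$ \cite{older} states that the list $V$ is obtained by sorting the list $U$. On interval domains it has fast propagation algorithms \cite{mt}. On arbitrary finite domains, Rusu \cite{rusu} formulated the search for a support as the search for a perfect matching between $U$ and $V$ that respects the order of the values, and showed that it is NP-hard. That reduction gives no information on matchings that are almost perfect, or that saturate one variable in a hundred. We call {\sc MaxSort} the problem of finding a largest matching that respects the order.

The same combination of an order requirement and a distinctness requirement appears in genome comparison. The {\sc Repetition-Free Longest Common Subsequence} problem (RFLCS) asks for a longest common subsequence of two strings that uses each letter at most once. Adi et al.\ \cite{adi} proved that it is APX-hard, and gave algorithms whose ratios grow with the number of occurrences of a letter. Mincu and Popa \cite{mincu} obtained the ratio $O(\sqrt{L})$ on inputs of size $L$. General methods give better ratios. The recursive greedy algorithm of Chekuri and P\'al \cite{cp} gives a logarithmic ratio, but in quasi-polynomial time. The rounding of dynamic programs by Bamas, Li and Rohwedder \cite{blr} gives the ratio $L^\eps$ in polynomial time. To our knowledge, a constant ratio had not been excluded, and a polylogarithmic ratio had not been reached in polynomial time.

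In this paper we show that, unless NP has quasi-polynomial algorithms, the best exponent of the logarithm in a polynomial-time approximation ratio is $1$, as an infimum, for both problems. For every fixed $\eps>0$ we achieve the ratio $O(\log^{1+\eps}k)$ in polynomial time, where $k$ is the optimum, and under this assumption we exclude the ratio $\log^{1-\eps}L$. Constant ratios are excluded under P$\neq$NP alone. The lower bounds hold for instances that have a support, so they strengthen the NP-hardness theorem of \cite{rusu}. The upper bound holds for every monotone submodular function on the chains of a point set of fixed dimension, with $k$ the size of an optimal chain.

The algorithm starts from recursive greedy \cite{cp}, which is slow because it guesses an exact splitting point at each level. We prove that a constant part of any chain can be split recursively at approximate points in such a way that all the guesses along one branch take only $O(\log L)$ bits. Approximate splitting points have been used for increasing subsequences by Saks and Seshadhri \cite{ss}. We choose ours with a random shift, as in \cite{arora}, and bound their cost by a telescoping sum of volume ratios, as in \cite{frt}. The lower bound adapts the recursive composition of Halperin and Krauthgamer \cite{hk}, applied to a covering gadget in the style of Lund and Yannakakis \cite{ly}.

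Section \ref{s:def} defines the problems, and Section \ref{s:links} relates them to chains of coloured points. Section \ref{s:algo} describes the algorithm, and Section \ref{s:ratio} analyses its ratio. Section \ref{s:gap} contains the construction used for the lower bounds. The theorems are deduced in Section \ref{s:thms}, and Section \ref{s:concl} concludes.

\section{Problems and notations}\label{s:def}

We write $[l..r]$ for the set of integers from $l$ to $r$. Logarithms are in base $2$. In an approximation ratio, $\log k$ stands for $\log\max(k,4)$. Quasi-polynomial time means deterministic time $2^{\log^{O(1)}L}$ on inputs of size $L$.

Let $U=\{u_1,\ldots,u_n\}$ and $V=\{v_1,\ldots,v_n\}$ be variables with finite integer domains, listed explicitly. A {\em sort-matching} of size $k$ is a sequence of triples $(i_1,j_1,x_1),\ldots,(i_k,j_k,x_k)$ such that $i_1,\ldots,i_k$ are distinct,
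\[
j_1<\cdots<j_k,\qquad x_1\leq\cdots\leq x_k,\qquad x_a\in Dom(u_{i_a})\cap Dom(v_{j_a})\ \mbox{ for all } a.
\]
The name comes from \cite{rusu}, where it is used for perfect matchings. The constraint {\sf sort}$(U,V)$ has a {\em support}, that is, a satisfying assignment within the domains, exactly when a sort-matching of size $n$ exists.
\medskip

\noindent{\sc MaxSort}

\noindent{\bf Instance:} The variables $U$ and $V$, with their domains.

\noindent{\bf Goal:} Find a sort-matching of maximum size.
\medskip

\noindent RFLCS

\noindent{\bf Instance:} Two strings over an arbitrary alphabet.

\noindent{\bf Goal:} Find a longest common subsequence whose letters are distinct.
\medskip

Points of $\mathbb{Z}^d$ are compared coordinatewise, and a {\em chain} is a set of pairwise comparable points. For $q\leq q'$, the {\em box} $[q,q']$ is the set of integer points $p$ with $q\leq p\leq q'$. The two extreme corners of a box $R$ are denoted $R^-\leq R^+$.

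For a set function $f$, let $f_X(S)=f(X\cup S)-f(X)$. We call $f$ {\em monotone submodular} if $f(\emptyset)=0$ and $f_X(S)\geq f_{X'}(S)\geq0$ whenever $X\subseteq X'$. Every $f_X$ is then nondecreasing and subadditive.
\medskip

\noindent{\sc SubmodularChain} in dimension $d\geq2$

\noindent{\bf Instance:} A set $\PP$ of $N$ points of $[1..N]^d$, no two of which agree in any coordinate, and a monotone submodular function $f$ on the subsets of $\PP$, given by an evaluation oracle.

\noindent{\bf Goal:} Find a chain $S\subseteq\PP$ that maximizes $f(S)$.
\medskip

{\sc RainbowChain} is the case where the points are coloured and $f(S)$ is the number of colours in $S$. Keeping one point of each colour turns a chain into a {\em rainbow} chain, whose colours are distinct, without changing $f$.

\section{Links between sortedness, chains and common subsequences}\label{s:links}

We first remove ties between coordinates.

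\begin{claim}\label{c:ties}
Let $N$ items have positions in $\mathbb{Z}^d$, $d\geq2$, not necessarily distinct. In polynomial time we can give them new positions in $[1..N]^d$, no two agreeing in any coordinate, with the following property. For distinct items $p,p'$, we have $p\leq p'$ in the new positions if and only if every old coordinate of $p$ is strictly smaller than that of $p'$.
\end{claim}

\bp In each coordinate, rank the items by their old coordinate, and break ties by decreasing sum of the old coordinates. Break the remaining ties by a fixed numbering in the first coordinate, and by the reverse numbering in the others.

Strict inequalities are preserved. It remains to show that $p$ and $p'$ become incomparable when their old positions satisfy $p\leq p'$ with some equal coordinate. If these positions differ, then $p$ comes first in a coordinate where they differ, and $p'$ comes first in a coordinate where they agree. If they coincide, the first two coordinates give opposite orders. \ep

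\begin{claim}\label{c:to}
{\sc MaxSort} and RFLCS reduce in polynomial time to {\sc RainbowChain} in dimension $2$, with solutions of size $k$ corresponding to rainbow chains of size $k$.
\end{claim}

\bp For {\sc MaxSort}, create an item for each triple $(i,j,x)$ with $x\in Dom(u_i)\cap Dom(v_j)$. Its colour is $i$ and its position is $(j,nx+j)$. When $j<j'$, we have $nx+j<nx'+j'$ exactly when $x\leq x'$. For RFLCS, create an item at $(j,j')$ whenever letter $j$ of the first string equals letter $j'$ of the second, and colour it with this letter. In both cases, apply Claim \ref{c:ties}. \ep

{\bf Example.} Let $u_1,u_2,u_3$ have domains $\{1,4\},\{2\},\{3,5\}$, and let $v_1,v_2,v_3$ have domains $\{1,3\},\{4\},\{2,5\}$. The only chains of three items give to $V$ the values $1,4,5$ or $3,4,5$. The first uses $u_1$ twice and the second uses $u_3$ twice. Thus the optimum is $2$.
\medskip

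In RFLCS, every occurrence of a letter in one string can be matched with every occurrence in the other. To encode an arbitrary colouring we must make the unwanted matches worthless. We use permutations with short common subsequences, a well-studied object \cite{beame}, of which an elementary family is enough here.

\begin{claim}\label{c:from}
Consider an instance of {\sc RainbowChain} in dimension $2$ with $N$ points, $n$ colours and optimum $k$. Let $M$ be a prime in $[4N..8N]$. In polynomial time we can build two strings of length $NM^2$, over $nM^2$ letters, whose RFLCS optimum $k'$ satisfies $kM^2\leq k'<(k+1)M^2$.
\end{claim}

\bp Each colour $c$ has the letters $(c,x,y)$ with $x,y\in[0..M-1]$. Number the points from $1$ to $N$. The {\em word} of point $a$ lists the $M^2$ letters of its colour by nondecreasing value of $(y+ax)\bmod M$, with ties broken in a fixed way. The first string concatenates the words in the order of the first coordinate, and the second string in the order of the second coordinate. A rainbow chain of size $k$ gives a solution of length $kM^2$.

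Let $a\neq a'$ be two points of the same colour. The residues of $y+ax$ and $y+a'x$ together determine $(x,y)$. Along a common subsequence of the two words neither residue decreases, so their sum strictly increases. Such a subsequence therefore has fewer than $2M$ letters. Words of different colours have no common letter.

Now fix a repetition-free common subsequence of the two strings, with an occurrence in each. Each of its letters determines a pair $(a,a')$ of words. These pairs progress monotonically in both strings, so fewer than $2N$ distinct pairs occur. The pairs with $a\neq a'$ contribute fewer than $4NM\leq M^2$ letters in total. The points $a$ for which $(a,a)$ occurs form a chain. They have at most $k$ colours, and thus contribute at most $kM^2$ distinct letters. \ep

\section{A recursive search with a budget}\label{s:algo}

Fix an instance of {\sc SubmodularChain} with $N\geq2$. The algorithm splits boxes into smaller boxes. It pays for each corner that it uses, and corners with round coordinates are cheap.

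For an interval $I\subseteq[1..N]$, list its endpoints first. Then list its other elements by nonincreasing value of the largest power of $2$ dividing them, with ties broken in a fixed way. Let $\rk_I(x)\geq1$ be the position of $x$ in this list. The {\em price} of a point $q=(x_1,\ldots,x_d)$ in a box $R=I_1\times\cdots\times I_d$ is
\[
\rho_R(q)=\prod_{a=1}^d 2\,\rk_{I_a}(x_a)^2 .
\]

\begin{claim}\label{c:price}
The following properties hold.

a) For every box $R$, we have $\sum_{q\in R}1/\rho_R(q)\leq1$.

b) For all non-empty intervals $I,J\subseteq[1..N]$, there is $y\in J$ such that the element $x$ of $I$ closest to $y$ satisfies $\rk_I(x)\leq5\max(1,|I|/|J|)$.
\end{claim}

\bp Part a) follows from $\sum_{r\geq1}1/(2r^2)<1$.

For b), if $J\not\subseteq I$, take $y\in J\setminus I$. Then $x$ is an endpoint of $I$ and has rank at most $2$. If $J\subseteq I$, let $2^e\leq|J|<2^{e+1}$, and take for $y=x$ a multiple of $2^e$ in $J$. Only endpoints and multiples of $2^e$ precede $x$ in the list. Hence $\rk_I(x)\leq3+|I|/2^e\leq5|I|/|J|$. \ep

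The algorithm has three integer parameters $b\geq3$, $H\geq1$ and $t$, subject to $b^t\geq8H$. We set
\[
K=b^{H-1},\qquad \Lambda_0=50^{2dH}N^{48d(t+2)} .
\]
The procedure below receives a box $R$, a level $h$, a budget $\Lambda\geq1$, and a set $X\subseteq\PP$ whose value is regarded as already collected.
\medskip

\noindent{\sc Search}$(R,h,\Lambda,X)$
\begin{enumerate}
\item If $h=0$, return a subset of $\PP\cap R$ with at most one point that maximizes $f_X$.
\item Set $S_0[q]=\emptyset$ for every $q\in R$.
\item For $a=1,\ldots,b$:
\begin{enumerate}
\item For all $q\leq q'$ in $R$, let $\Lambda'=\Lambda/(\rho_R(q)\rho_R(q'))$. If $\Lambda'<1$, set $A[q,q']=\emptyset$. Otherwise set
\[
A[q,q']=\mbox{\sc Search}\big([q,q'],\,h-1,\,\Lambda',\,X\cup S_{a-1}[q]\big).
\]
\item For each $q'\in R$, let $S_a[q']$ maximize $f_X$ among the sets $S_{a-1}[q]\cup A[q,q']$ with $q\in R$ and $q\leq q'$.
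\end{enumerate}
\item Return $S_b[R^+]$.
\end{enumerate}
The output of the algorithm is {\sc Search}$([1..N]^d,H,\Lambda_0,\emptyset)$.

\begin{claim}\label{c:time}
Every call returns a chain contained in $\PP\cap R$. The algorithm makes at most $(H+1)b^H\Lambda_0$ calls. Apart from its recursive calls, each call performs $O(bN^{2d})$ set operations, price computations and evaluations of $f$.
\end{claim}

\bp The union of a chain in $[R^-,q]$ and a chain in $[q,q']$ is a chain in $[R^-,q']$. The first statement follows by induction on $h$ and $a$.

By Claim \ref{c:price}a, the budgets of the calls issued directly by a call of budget $\Lambda$ sum to at most $b\Lambda$. Thus the budgets at any one level sum to at most $b^H\Lambda_0$. Each budget is at least $1$, which bounds the number of calls. The last statement is immediate. \ep

\section{The proposed search finds a valuable chain}\label{s:ratio}

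A {\em dissection} is a complete $b$-ary tree of height $H$ with a box at each node. The root has the box $[1..N]^d$. The children of a node with box $R$ have boxes $[q_0,q_1],\ldots,[q_{b-1},q_b]$, where $R^-=q_0\leq q_1\leq\cdots\leq q_b=R^+$. The root has budget $\Lambda_0$. The budget of the $a$-th child is the budget of its parent divided by $\rho_R(q_{a-1})\rho_R(q_a)$.

A node is {\em affordable} if its budget is at least $1$. Its ancestors are then affordable too. The dissection {\em captures} a set $O\subseteq\PP$ if the points of $O$ can be assigned to distinct affordable leaves, each point lying in the box of its leaf.

We show that the algorithm competes with every captured set, and then that a large part of every chain with at most $K$ points is captured.

\begin{claim}\label{c:greedy}
If some dissection captures $O$, then the output $S$ of the algorithm satisfies $f(O)\leq bH\,f(S)$.
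\end{claim}

\bp Consider an affordable node of height $h$, with box $R$ and budget $\Lambda$. Let $O'$ be the set of points assigned to the leaves of its subtree. We prove by induction that, for every $X$,
\[
f_X(O')\leq\big(1+(b-1)h\big)\,f_X\big(\mbox{\sc Search}(R,h,\Lambda,X)\big).
\]
For $h=0$ this holds because $O'\subseteq R$ has at most one point.

Let $h\geq1$ and $\alpha=1+(b-1)(h-1)$. Let $q_0,\ldots,q_b$ be the corners of the children, and let $O_a$ be the part of $O'$ in the subtree of the $a$-th child. Put $Y_a=S_a[q_a]$, so that $Y_0=\emptyset$ and the call returns $Y_b$. Step 3 gives
\begin{equation}\label{e:step}
f_X(Y_a)\geq f_X(Y_{a-1})+\frac{1}{\alpha}f_{X\cup Y_{a-1}}(O_a).
\end{equation}
Indeed, if $O_a\neq\emptyset$, the child is affordable, so the recursive call for $[q_{a-1},q_a]$ is made and the induction hypothesis applies to it. If $O_a=\emptyset$, monotonicity is enough.

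The sets $Y_a$ need not be nested. However, (\ref{e:step}) shows that $f_X(Y_a)\leq f_X(Y_b)$ for all $a$. The set $Y=Y_1\cup\cdots\cup Y_{b-1}$ therefore satisfies $f_X(Y)\leq(b-1)f_X(Y_b)$. Summing (\ref{e:step}) and using submodularity, we obtain
\[
\alpha f_X(Y_b)\geq\sum_{a=1}^b f_{X\cup Y}(O_a)\geq f_{X\cup Y}(O')\geq f_X(O')-f_X(Y).
\]
Hence $f_X(O')\leq(\alpha+b-1)f_X(Y_b)$, as required. At the root, $1+(b-1)H\leq bH$. \ep

The next claim is the main step.

\begin{claim}\label{c:structure}
Let $z_1\leq\cdots\leq z_K$ be points of $[1..N]^d$, not necessarily distinct. There are a dissection and a set $G$ of at least $K/2$ indices that can be assigned to distinct affordable leaves, so that $z_i$ lies in the box of the leaf of $i$ for all $i\in G$.
\end{claim}

\bp Extend the sequence by $z_j=(1,\ldots,1)$ for $j\leq0$ and $z_j=(N,\ldots,N)$ for $j>K$. For $h\geq0$ and $j\in\mathbb{Z}$, define
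\[
r_h=\lfloor b^{h-t}\rfloor,\qquad F_h(j)=[z_{j-r_h},z_{j+r_h}],\qquad c_h(j)=\log\frac{|F_{h+t+2}(j)|}{|F_h(j)|}.
\]
The boxes $F_h(j)$ grow with $h$, and have between $1$ and $N^d$ points. Thus $c_h(j)\geq0$, and by telescoping
\begin{equation}\label{e:tel}
\sum_{h=0}^{H-1}c_h(j)\leq(t+2)\,d\log N\qquad\mbox{for every }j.
\end{equation}

Choose $s$ uniformly at random in $[1-K..0]$. The interval $[s..s+b^H-1]$ contains $[1..K]$. For $0\leq h\leq H$, cut it into consecutive {\em blocks of level $h$}, each with $b^h$ indices. The blocks form a complete $b$-ary tree whose leaves are single indices. The {\em ends} of the block $[j..j+b^h-1]$ are $j$ and $j+b^h$.

We define a point $q_j$ for each end $j$, from the root downwards, and give to the block with ends $j<j'$ the box $[q_j,q_{j'}]$. For the two ends of the root, let $q_j=z_j$. The root then has the box $[1..N]^d$.

Suppose that a block of level $h+1$ has received the box $R$, and let $j$ be one of the $b-1$ new ends of its children. In each coordinate, apply Claim \ref{c:price}b with $I$ the side of $R$ and $J$ the side of $F_h(j)$. This gives a point $y_j\in F_h(j)$. Let $q_j$ be its projection on $R$, that is, the closest point of $R$ in each coordinate. Since $2r_h\leq b^h$, consecutive new ends $j<j'$ satisfy $y_j\leq z_{j+r_h}\leq z_{j'-r_h}\leq y_{j'}$. Projection preserves the order, so we obtain a dissection.

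For $i\in[1..K]$, let $i_h^-\leq i<i_h^+$ be the ends of the block of level $h$ that contains $i$. Call $i$ {\em safe} if $i-i_h^-\geq r_h$ and $i_h^+-i\geq r_h$ for all $h<H$. Define
\[
C(i)=\sum_{h=0}^{H-1}\big(c_h(i_h^-)+c_h(i_h^+)\big),
\]
and call $i$ {\em cheap} if $C(i)\leq24(t+2)d\log N$. We establish three statements.
\medskip

{\em A1.} If $i$ is safe, $h\leq H$ and $j\in\{i_h^-,i_h^+\}$, then $q_j$ lies between $z_i$ and $z_{2j-i}$. In particular, $z_i$ belongs to the box of every block containing $i$.
\medskip

We use decreasing induction on $h$. For $h=H$ we have $q_j=z_j$, and $j$ lies between $i$ and $2j-i$. Let $h<H$. If $j$ is also an end of the parent block, there is nothing new to prove. Otherwise $y_j\in F_h(j)$ lies between $z_i$ and $z_{2j-i}$, because $|i-j|\geq r_h$. By induction the box of the parent contains $z_i$. Projecting on this box can only move a coordinate of $y_j$ towards that of $z_i$, without passing it. This proves A1.
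\medskip

{\em A2.} If $i$ is safe and cheap, then the leaf $\{i\}$ is affordable.
\medskip

Let $h<H$ and $j\in\{i_h^-,i_h^+\}$. Let $R$ be the box of the block of level $h+1$ containing $i$. We have $|i-j|\leq b^h$ and $2b^{h+1}+b^h\leq b^{h+2}=r_{h+t+2}$. So A1 gives
\[
R\subseteq[z_{i-2b^{h+1}},z_{i+2b^{h+1}}]\subseteq F_{h+t+2}(j).
\]
In each coordinate, the rank of $q_j$ in $R$ is then at most $5$ times the ratio between the side of $F_{h+t+2}(j)$ and the side of $F_h(j)$. For a new end this follows from the choice of $q_j$. For an end of the parent it holds because the rank is at most $2$. Consequently $\rho_R(q_j)\leq50^d\,4^{c_h(j)}$. The product of all the prices on the path to the leaf is at most $50^{2dH}4^{C(i)}\leq\Lambda_0$.
\medskip

{\em A3.} The expected number of indices in $[1..K]$ that are safe and cheap is at least $K/2$.
\medskip

For $h<H$ the number $b^h$ divides $K$, so $i-i_h^-$ is uniform on $[0..b^h-1]$. The probability that $i$ is not safe is therefore at most $\sum_{h<H}2r_h/b^h\leq2Hb^{-t}\leq1/4$. Moreover,
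\[
\EE\big[c_h(i_h^-)+c_h(i_h^+)\big]=b^{-h}\sum_{j=i-b^h+1}^{i+b^h}c_h(j).
\]
Sum this over $i\in[1..K]$. Only the $3K$ values $j\in[1-K..2K]$ can occur, and each occurs for at most $2b^h$ indices $i$. Summing also over $h$ and using (\ref{e:tel}), we get
\[
\sum_{i=1}^K\EE[C(i)]\leq6K(t+2)\,d\log N .
\]
By Markov's inequality, the expected number of indices that are not cheap is at most $K/4$. This proves A3.
\medskip

Fix $s$ for which at least $K/2$ indices are safe and cheap, and let $G$ be the set of these indices. The claim follows from A1 and A2. \ep

The random shift is used only in the proof. The algorithm itself is deterministic.

\begin{claim}\label{c:ratio}
For every chain $O\subseteq\PP$ with at most $K$ points, the output $S$ of the algorithm satisfies $f(O)\leq4bH\,f(S)$.
\end{claim}

\bp Assume $f(O)>0$. Let $p_1\leq p_2\leq\cdots$ be the points of $O$, and let $\delta_a=f_{\{p_1,\ldots,p_{a-1}\}}(\{p_a\})$. These numbers sum to $f(O)$. By submodularity, $f(O')\geq\sum_{p_a\in O'}\delta_a$ for every $O'\subseteq O$.

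Write the points in order, repeating $p_a$ exactly $m_a=\lfloor2K\delta_a/f(O)\rfloor$ times. The sequence has at least $2K-|O|\geq K$ terms. Apply Claim \ref{c:structure} to its first $K$ terms $z_1,\ldots,z_K$. The set $O'=\{z_i\mid i\in G\}$ is captured, and
\[
f(O')\geq\frac{f(O)}{2K}\sum_{p_a\in O'}m_a\geq\frac{f(O)}{2K}\,|G|\geq\frac{f(O)}{4}.
\]
We conclude with Claim \ref{c:greedy}. \ep

\section{A construction with a large gap}\label{s:gap}

An instance of {\sc Label Cover} consists of a bipartite multigraph with vertex set $W=W_1\cup W_2$ and edge set $E\neq\emptyset$, two label sets $\Sigma_1,\Sigma_2$, and a map $\pi_e:\Sigma_1\to\Sigma_2$ for each edge $e$. A labelling $\lambda$ gives to each vertex of $W_i$ a label in $\Sigma_i$. It {\em satisfies} $e=(w_1,w_2)$ if $\pi_e(\lambda(w_1))=\lambda(w_2)$. We use the following standard consequence of the PCP theorem \cite{almss} and of parallel repetition \cite{raz}. The size $\nu$ of a formula is its number of variables plus its number of clauses.

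\begin{quote}
Given $\ell\geq1$ and a 3SAT formula of size $\nu$, one can build in time $\nu^{O(\ell)}$ an instance of {\sc Label Cover} with the following property. If the formula is satisfiable, some labelling satisfies all the edges. Otherwise, every labelling satisfies at most a fraction $2^{-\ell}$ of the edges.
\end{quote}

Fix an integer $H\geq2$, and let $\eta=1/(2H^4)$. Take the instance given by $\ell=\lceil\log(1/\eta)\rceil$. Put $\sigma=\max(|\Sigma_1|,|\Sigma_2|)$ and $T=|W|\sigma/\eta$.

Let $\Omega$ be the smallest vector space over $\mathbb{F}_2$ with more than $|\Sigma_2|$ elements, and identify the labels in $\Sigma_2$ with distinct non-zero vectors of $\Omega$. Put $\chi_\beta(\omega)=(-1)^{\langle\beta,\omega\rangle}$. For $\omega$ uniform in $\Omega$, the functions $\chi_\beta$, $\beta\in\Sigma_2$, have mean zero and are orthonormal. For a vertex $w$ and a label $\beta$ for $w$, define
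\[
D(w,\beta)=\left\{
\begin{array}{ll}
\{(e,\omega)\mid e\mbox{ is incident with }w,\ \chi_{\pi_e(\beta)}(\omega)=1\}, & \mbox{if }w\in W_1,\\[2pt]
\{(e,\omega)\mid e\mbox{ is incident with }w,\ \chi_{\beta}(\omega)=-1\}, & \mbox{if }w\in W_2.
\end{array}\right.
\]
This set has $\deg(w)|\Omega|/2$ elements, whatever the label. Order the vertices, the labels and each set $D(w,\beta)$ arbitrarily.

A {\em board} is a finite set of points, each with a column, a height and a colour. Columns and heights are linearly ordered, and all the heights are distinct. A chain of a board is a sequence of points along which both the column and the height strictly increase. A chain is {\em perfect} if it uses each column and each colour exactly once.

The board $\BB_1$ has a point $(w,\beta,\tau,a)$ for every vertex $w$, every label $\beta$ for $w$, every {\em copy} $\tau\in[1..T]$ and every $a\in[1..|D(w,\beta)|]$. With tuples compared lexicographically, this point has:
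\begin{itemize}
\item the height $(w,\beta,\tau,a)$;
\item the column $(w,\tau,a)$;
\item the colour $(\tau,e,\omega)$, where $(e,\omega)$ is the $a$-th element of $D(w,\beta)$.
\end{itemize}
There are $T|E||\Omega|$ columns and equally many colours. A chain may change its label inside a vertex, but only a few times. The $T$ copies make these changes negligible.

The points of the board $\BB_h$ are the $h$-tuples of points of $\BB_1$. The column, height and colour of a tuple are the tuples of the columns, heights and colours of its components, again compared lexicographically. The board $\BB_0$ has a single point. The board $\BB_H$ can be built in time $\nu^{O(H\log H)}$. It has $n=(T|E||\Omega|)^H\geq2^H$ columns and $n$ colours.

\begin{claim}\label{c:yes}
If the formula is satisfiable, then $\BB_H$ has a perfect chain.
\end{claim}

\bp Let $\lambda$ satisfy all the edges. For $e=(w_1,w_2)$ and $\omega\in\Omega$, the pair $(e,\omega)$ belongs to exactly one of $D(w_1,\lambda(w_1))$ and $D(w_2,\lambda(w_2))$. The points $(w,\lambda(w),\tau,a)$ thus form a perfect chain of $\BB_1$. The $h$-tuples of these points form a perfect chain of $\BB_h$. \ep

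\begin{claim}\label{c:no}
If the formula is not satisfiable, then every chain of $\BB_H$ has at most $25n/H$ colours.
\end{claim}

\bp Let $g_h(m)$ be the largest fraction of the colours of $\BB_h$ that can appear in a union of $m$ chains. Put
\[
\theta_h=1+\frac{h}{12},\qquad\varphi_h(m)=\frac{2m}{m+\theta_h}.
\]
We show, for $0\leq h\leq H$ and every integer $m\geq0$, that
\begin{equation}\label{e:g}
g_h(m)\leq\varphi_h(m)+h/H^2 .
\end{equation}
The claim follows, since this gives $g_H(1)\leq24/H+1/H$.

Inequality (\ref{e:g}) is trivial for $m=0$. It is also trivial for $m\geq\theta_h$, where $\varphi_h(m)\geq1$. This covers $h=0$. Assume now that $h\geq1$, that (\ref{e:g}) holds for $h-1$, and that $1\leq m<\theta_h$. In particular $m\leq H$.

Fix $m$ chains of $\BB_h$. The {\em route} of a chain is the set of the first components of its points. The points of a chain that share a first component give, when it is deleted, a chain of $\BB_{h-1}$. For a colour $\gamma$ of $\BB_1$, let $\mu(\gamma)$ be the number of points of colour $\gamma$ in a route, summed over the $m$ routes. Among the colours of $\BB_h$ that begin with $\gamma$, the fraction that appears is at most $g_{h-1}(\mu(\gamma))$. We bound the average of this quantity over $\gamma=(\tau,e,\omega)$ using two statements.
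\medskip

{\em A4.} For all but a fraction $1/H^2$ of the pairs $(\tau,e)$, there is a function $Z$ on $\Omega$ such that $\mu(\tau,e,\omega)\leq m+Z(\omega)$ for all $\omega$, and
\[
|Z|\leq m,\qquad\EE[Z]=0,\qquad\EE[Z^2]\geq m/2 .
\]

Along a chain, neither the height nor the column of the first component decreases. Among the first components that belong to a fixed vertex $w$, the label and the copy are therefore both nondecreasing. Hence there are fewer than $\sigma$ copies in which the route uses two labels of $w$. Discard every copy in which this happens for some route and some vertex. The fraction of discarded copies is at most $m|W|\sigma/T=m\eta$.

Fix a remaining copy $\tau$. There are labellings $\lambda_1,\ldots,\lambda_m$ such that, in copy $\tau$, route $i$ uses no label of $w$ other than $\lambda_i(w)$. Discard the edge $e=(w_1,w_2)$ if $\pi_e(\lambda_i(w_1))=\lambda_j(w_2)$ for some $i,j$. For fixed $i$ and $j$, these edges are satisfied by the labelling equal to $\lambda_i$ on $W_1$ and to $\lambda_j$ on $W_2$. So we discard at most a fraction $m^2\eta$ of the edges. Altogether, the fraction of discarded pairs $(\tau,e)$ is at most $2H^2\eta=1/H^2$.

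For a remaining pair, the definition of the sets $D(w,\beta)$ gives
\[
\mu(\tau,e,\omega)\leq\sum_{i=1}^m\left(\frac{1+\chi_{\pi_e(\lambda_i(w_1))}(\omega)}{2}+\frac{1-\chi_{\lambda_i(w_2)}(\omega)}{2}\right).
\]
Define $Z$ by letting the right-hand side be $m+Z(\omega)$. Then $Z=\frac12\sum_\beta n_\beta\chi_\beta$ with integer coefficients $n_\beta$. No positive term cancels a negative one, because $e$ was not discarded. Thus $\sum_\beta|n_\beta|=2m$. It follows that $|Z|\leq m$, that $\EE[Z]=0$, and that $\EE[Z^2]=\frac14\sum_\beta n_\beta^2\geq m/2$.
\medskip

{\em A5.} Every such $Z$ satisfies $\EE[\varphi_{h-1}(m+Z)]\leq\varphi_h(m)$.
\medskip

Write $\theta=\theta_{h-1}$ and $\Delta=m+\theta$. Then $\Delta\leq3\theta$ and $0<\Delta+Z\leq2\Delta$. We take expectations in the identity
\[
\frac{1}{\Delta+Z}=\frac1\Delta-\frac{Z}{\Delta^2}+\frac{Z^2}{\Delta^2(\Delta+Z)}
\]
and obtain
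\[
\EE\left[\frac{\theta}{\Delta+Z}\right]\geq\frac\theta\Delta+\frac{\theta m}{4\Delta^3}\geq\frac\theta\Delta+\frac{m}{12\Delta^2}\geq\frac\theta\Delta+\frac{m}{\Delta(12\Delta+1)}=\frac{\theta_h}{m+\theta_h}.
\]
Since $\varphi_h(m)=2-2\theta_h/(m+\theta_h)$, and similarly for $\varphi_{h-1}$, this proves A5.
\medskip

For a pair $(\tau,e)$ that was not discarded, we use the induction hypothesis, the monotonicity of $\varphi_{h-1}$, and A5. They show that the average over $\omega$ of $g_{h-1}(\mu(\tau,e,\omega))$ is at most $\varphi_h(m)+(h-1)/H^2$. For a discarded pair this average is at most $1$. By A4, inequality (\ref{e:g}) follows. \ep

\section{Approximability of sortedness constraints and of RFLCS}\label{s:thms}

We begin with the upper bounds.

\begin{thm}\label{t:sub}
Let $0<\eps\leq1$ be fixed. {\sc SubmodularChain} in dimension $d$ has a deterministic approximation algorithm with ratio $O(\log^{1+\eps}k)$ and running time $N^{O(d/\eps)}$, where $k$ is the smallest size of an optimal chain. The ratio $O(\log k)$ is achievable in time $N^{O(d\log\log N)}$.
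\end{thm}

\bp We may assume $N\geq4$. For each $\kappa\in[4..N]$, run the algorithm of Section \ref{s:algo} with
\[
b=\max\big(3,\lceil\log^\eps\kappa\rceil\big),\qquad H=1+\lceil\log_b\kappa\rceil,\qquad t=\lceil\log_b(8H)\rceil,
\]
and keep the best output. We have $K\geq\kappa$ and $H\leq2\log\kappa$. For $\kappa=\max(k,4)$, Claim \ref{c:ratio} gives the ratio $4bH=O(\log^{1+\eps}k)$.

Since $8H\leq16\log\kappa\leq b^{3+1/\eps}$, we have $t\leq4+1/\eps$. Moreover, $b^H\leq b^2\kappa\leq N^3$ and $50^{2dH}\leq3^{8dH}\leq N^{24d}$. Thus $\Lambda_0=N^{O(d/\eps)}$, and Claim \ref{c:time} gives the running time. For the last statement take $b=3$, so that $t=O(\log\log N)$. \ep

\begin{thm}\label{t:upper}
For every fixed $\eps>0$, {\sc MaxSort} and RFLCS have deterministic polynomial approximation algorithms with ratio $O(\log^{1+\eps}k)$, where $k$ is the optimum.
\end{thm}

\bp Combine Claim \ref{c:to} with Theorem \ref{t:sub} for $d=2$. \ep

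The algorithm also handles the occurrence constraints considered in \cite{bonizzoni}, and more than two strings.

\begin{cor}
Fix $d\geq2$ and $\eps>0$. Given $d$ strings and a bound $o(c)$ for each letter $c$, a longest common subsequence using each letter $c$ at most $o(c)$ times can be approximated in polynomial time with ratio $O(\log^{1+\eps}k)$, where $k$ is the optimum.
\end{cor}

\bp Create an item for each $d$-tuple of positions carrying the same letter, and apply Claim \ref{c:ties}. Let $f(S)=\sum_c\min(o(c),|S_c|)$, where $S_c$ is the set of items of $S$ with letter $c$. This function is monotone submodular, and every chain $S$ contains a feasible subsequence of length $f(S)$. Apply Theorem \ref{t:sub}. \ep

We turn to the lower bounds. The first is a gap version of the theorem of \cite{rusu}.

\begin{thm}\label{t:gap}
Given $H\geq2$ and a 3SAT formula of size $\nu$, one can build in time $\nu^{O(H\log H)}$ an instance of {\sf sort}$(U,V)$ with $n\geq2^H$ variables in each list such that:

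a) the domains in $U$ are pairwise disjoint, and so are the domains in $V$;

b) if the formula is satisfiable, then the constraint has a support;

c) otherwise, every sort-matching has size at most $25n/H$.
\end{thm}

\bp Number the columns and the heights of $\BB_H$ in increasing order, and its colours arbitrarily. Let $Dom(u_i)$ be the set of heights of the points of colour $i$, and $Dom(v_j)$ the set of heights of the points in column $j$. Heights are distinct. So a) holds, and the sort-matchings are exactly the rainbow chains of $\BB_H$. Claims \ref{c:yes} and \ref{c:no} give b) and c). \ep

In the next theorem, we use the Exponential Time Hypothesis (ETH) in the form stating that 3SAT has no algorithm running in time $2^{o(\nu)}$ \cite{ipz}.

\begin{thm}\label{t:lower}
The following statements hold for {\sc MaxSort} and for RFLCS, on inputs of size $L$.

a) Unless P$=$NP, no polynomial algorithm has a constant ratio.

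b) Unless NP has quasi-polynomial algorithms, no quasi-polynomial algorithm has ratio $O(\log^{1-\eps}L)$, for any fixed $\eps>0$.

c) Under ETH, no polynomial algorithm has ratio $o(\log L/(\log\log L)^2)$.

\noindent For {\sc MaxSort} they hold even on instances that have a support and pairwise disjoint domains in $U$. For RFLCS they hold even when some solution uses the whole alphabet.
\end{thm}

\bp For {\sc MaxSort}, use the instance of Theorem \ref{t:gap}. For RFLCS, apply Claims \ref{c:ties} and \ref{c:from} to $\BB_H$, with column and height as coordinates. If the formula is satisfiable, some solution uses all the $nM^2$ letters. Otherwise, the optimum is less than $(25n/H+1)M^2\leq26nM^2/H$.

For both problems we have $H\leq\log L=O(H\log H\log\nu)$, and an algorithm with ratio smaller than $H/26$ decides whether the formula is satisfiable. Its guarantee is needed only in the satisfiable case, since we can stop it at its time bound and check its output.

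For a), take for $H$ a large constant. For b), assume $\eps<1$ and take $H=\lceil\log\nu\rceil^{C}$ with an integer $C\geq2/\eps$. Then $L$ is quasi-polynomial in $\nu$ and $\log L=O(H^{1+\eps})$, so $\log^{1-\eps}L=o(H)$. For c), take $H=\lceil\sqrt\nu\rceil$. Then $\log L=O(H\log^2H)=o(\nu)$ and $\log\log L\geq\log H$, so $\log L/(\log\log L)^2=O(H)$. \ep

The two other constraints studied in \cite{rusu} have similar maximization versions. For {\sf sort}$(U,V,P)$ \cite{zhou}, a sort-matching may use only the pairs $(i,j)$ allowed by the domains of the permutation variables $P$. For {\sf keysorting}$(U,V,Keys,P)$ (see also \cite{pearl}), the variables are moreover tuples, and $x_a$ is the key of a tuple allowed for both $u_{i_a}$ and $v_{j_a}$. Stability requires the pairs $(x_a,i_a)$ to increase lexicographically.

\begin{cor}
Theorems \ref{t:upper} and \ref{t:lower} hold for the maximization versions of {\sf sort}$(U,V,P)$ and, when $Keys$ is fixed, of {\sf keysorting}$(U,V,Keys,P)$.
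\end{cor}

\bp In Claim \ref{c:to}, keep only the allowed triples. For {\sf keysorting} their number is polynomial because $Keys$ is fixed, and we use the lexicographic rank of $(x,i)$ as the second coordinate.

For the lower bounds, take the instance of Theorem \ref{t:gap}, allow every pair $(i,j)$, and make any additional fields constant. The values in a sort-matching are then distinct, so stability imposes no further condition. \ep

\section{Conclusion}\label{s:concl}

Unless NP has quasi-polynomial algorithms, the threshold of polynomial-time approximability of {\sc MaxSort} and of RFLCS lies between $\log^{1-\eps}L$ and $\log^{1+\eps}L$ for every $\eps>0$. It remains open whether the ratio $O(\log k)$, which we reach in time $L^{O(\log\log L)}$, is achievable in polynomial time. The degree of our polynomial is large, so a practical algorithm with a polylogarithmic guarantee is also still to be found.

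\begin{thebibliography}{99}
\bibitem{adi} S.~S. Adi, M.~D.~V. Braga, C.~G. Fernandes, C.~E. Ferreira, F.~V. Martinez, M.-F. Sagot, M.~A. Stefanes, C.~Tjandraatmadja, Y.~Wakabayashi. Repetition-free longest common subsequence. {\em Discrete Applied Mathematics} 158, 2010.
\bibitem{arora} S.~Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. {\em J. ACM} 45, 1998.
\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, M.~Szegedy. Proof verification and the hardness of approximation problems. {\em J. ACM} 45, 1998.
\bibitem{blr} \'E.~Bamas, S.~Li, L.~Rohwedder. Randomized rounding over dynamic programs. Preprint, 2025.
\bibitem{beame} P.~Beame, E.~Blais, D.-T. Huynh-Ngoc. Longest common subsequences in sets of permutations. Preprint, 2009.
\bibitem{pearl} N.~Beldiceanu, M.~Carlsson, P.~Flener, X.~Lorca, J.~Pearson, T.~Petit, C.~Prud'homme. A modelling pearl with sortedness constraints. {\em GCAI}, 2015.
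\bibitem{bonizzoni} P.~Bonizzoni, G.~Della Vedova, R.~Dondi, Y.~Pirola. Variants of constrained longest common subsequence. arXiv:0912.0368, 2009.
\bibitem{cp} C.~Chekuri, M.~P\'al. A recursive greedy algorithm for walks in directed graphs. {\em FOCS}, 2005.
\bibitem{frt} J.~Fakcharoenphol, S.~Rao, K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. {\em J. Comput. Syst. Sci.} 69, 2004.
\bibitem{hk} E.~Halperin, R.~Krauthgamer. Polylogarithmic inapproximability. {\em STOC}, 2003.
\bibitem{ipz} R.~Impagliazzo, R.~Paturi, F.~Zane. Which problems have strongly exponential complexity? {\em J. Comput. Syst. Sci.} 63, 2001.
\bibitem{ly} C.~Lund, M.~Yannakakis. On the hardness of approximating minimization problems. {\em J. ACM} 41, 1994.
\bibitem{mt} K.~Mehlhorn, S.~Thiel. Faster algorithms for bound-consistency of the sortedness and the alldifferent constraint. {\em CP}, 2000.
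\bibitem{mincu} R.~S. Mincu, A.~Popa. Better heuristic algorithms for the repetition free LCS and other variants. {\em SPIRE}, 2018.
\bibitem{older} W.~J. Older, G.~M. Swinkels, M.~H. van Emden. Getting to the real problem: experience with BNR Prolog in OR. {\em Practical Application of Prolog}, 1995.
\bibitem{raz} R.~Raz. A parallel repetition theorem. {\em SIAM J. Comput.} 27, 1998.
\bibitem{rusu} I.~Rusu. NP-hardness of sortedness constraints. arXiv:1506.02442, 2015.
\bibitem{ss} M.~Saks, C.~Seshadhri. Estimating the longest increasing sequence in polylogarithmic time. {\em SIAM J. Comput.} 46, 2017.
\bibitem{zhou} J.~Zhou. A constraint program for solving the job-shop problem. {\em CP}, 1996.
\end{thebibliography}

\end{document}
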